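\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bzero}{\mathbf{0}}
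\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{Diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\sloppy
\title{Optimal Nonlinear Adaptive Compression in Signal-Plus-Noise Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how much information about a Gaussian signal can be gained from $m$ noisy scalar measurements when the compressors are adaptively chosen $1$-Lipschitz functions. Without channel noise the answer is $(1+o(1))\min\{H_W,\,H_G+\frac m2\log m\}$, uniformly over all priors. Here $H_G$ is the gain of the greedy linear policy, and $H_W$ is the water-filling gain of a sensor that does not compress at all. The gain per measurement can therefore be linear, rather than logarithmic, in the signal-to-noise ratio. Neither adaptivity nor nonlinearity has this effect alone. With channel noise no stronger than the measurement noise, the formula holds up to universal constant factors.
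\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $\bx\in\real^N$ be a signal with prior $\Nc(\bmu,\bP_0)$, where $\bP_0$ is nonsingular. A sensor sees $m$ noisy copies $\bz_k=\bH\bx+\bn_k$, where $\bH\in\real^{K\times N}$ has rank $N$, and it must reduce each copy to one number. Liu, Chong, and Scharf \cite{LCS} studied the linear measurements $y_k=\ba_k^T\bz_k+w_k$ with $\|\ba_k\|\le1$. Their constraint forbids the compressor to amplify its input, and that restriction makes sense without linearity. We therefore study
\begin{equation}\label{model}
y_k=f_k(\bz_k)+w_k,\qquad |f_k(\bz)-f_k(\bz')|\le\|\bz-\bz'\|\quad\text{for all }\bz,\bz'.
\end{equation}
The channel noises $\bn_k\sim\Nc(\bzero,\sigma_n^2\bI)$, the measurement noises $w_k\sim\Nc(0,\sigma_w^2)$, and $\bx$ are all independent. We assume $\sigma_w>0$ and put $\sigma^2:=\sigma_n^2+\sigma_w^2$.

A \emph{policy} selects each $f_k$, measurably, from the history $\Ic_{k-1}=\{y_1,\ldots,y_{k-1}\}$. Its \emph{net information gain} is the mutual information $I(\bx;\Ic_m)$, in nats. Let $H_*$ be the supremum of this gain over all policies.

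There are two natural benchmarks. The first is the gain $H_G$ of the greedy linear policy of \cite{LCS}. For the second, let $\lambda_1\ge\cdots\ge\lambda_N$ be the nonzero eigenvalues of $\bH\bP_0\bH^T$, put $\lambda_i=0$ for $i>N$, and define
\begin{equation}\label{W}
W(t):=\max\Big\{\frac12\sum_{i=1}^N\log(1+\lambda_iq_i):\ q_i\ge0,\ \sum_{i=1}^Nq_i\le t\Big\},\qquad H_W:=W(m/\sigma_w^2).
\end{equation}
When $\sigma_n=0$, this is the gain of the best linear sensor whose matrix has squared Frobenius norm $m$ but \emph{any number of rows}. A linear policy has only $m$ rows, so it can fill only $m$ of the $N$ channels. For a white signal with $N\gg m$ and signal-to-noise ratio $\mathrm{snr}$, it gains $\frac12\log(1+\mathrm{snr})$ per measurement, whereas $H_W/m$ is close to $\frac12\,\mathrm{snr}$.

Is this loss a price of compression, or only of linearity? Can a policy profit from looking at its past measurements, which no linear policy can? What does the optimal policy gain, and how far behind is the greedy one?

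Section~\ref{gp} reviews the greedy policy and earlier work. Section~\ref{ub} gives two upper bounds on $H_*$. Section~\ref{main} shows that the smaller of them is always attained to first order: when $\sigma_n=0$,
\begin{equation}\label{formula}
H_*=(1+o(1))\min\Big\{H_W,\ H_G+\frac m2\log m\Big\}.
\end{equation}
That section also finds the worst-case ratio $H_*/H_G$ and the minimax estimation error, and it treats channel noise. Section~\ref{examples} gives examples. The policies are constructed in the appendices.

\section{Greedy Policy}\label{gp}
\subsection{Preliminaries}

The following facts are used throughout.
\begin{itemize}
\item Let the columns of $\bV\in\real^{K\times N}$ be orthonormal eigenvectors for $\lambda_1,\ldots,\lambda_N$. The vector $\bth:=\bV^T\bH(\bx-\bmu)$ determines $\bx$ and has law $\Nc(\bzero,\bLam)$, where $\bLam=\diag(\lambda_1,\ldots,\lambda_N)$. The policies we construct use only $\bV^T(\bz_k-\bH\bmu)$, which is $\bth$ plus white noise of variance $\sigma_n^2$.
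\item A \emph{randomized} policy also uses an independent seed that is known to the receiver. Its gain is an average over seeds, so it is at most $H_*$.
\item Decreasing eigenvalues cannot increase $H_*$. Indeed, a policy can contract each coordinate and then restore the level of the channel noise using its seed.
\item If $g$ is a $1$-Lipschitz function of a Gaussian vector with covariance at most $\nu\bI$, then \cite{Led}
\begin{equation}\label{conc}
\Var g\le\nu,\qquad \EX e^{(g-\EX g)^2/(4\nu)}\le\sqrt2,\qquad \Pr(|g-\med g|\ge t\sqrt\nu)\le e^{-t^2/2},
\end{equation}
where $\med$ denotes the median.
\end{itemize}

At each step the greedy policy measures a coordinate of $\bth$ with the largest posterior variance \cite{LCS}. It is convenient to compare it with
\[
H_P:=\frac12\sum_{i=1}^m\log(1+\lambda_i/\sigma_w^2).
\]
Before step $k\le N$, one of the first $k$ coordinates is still unmeasured, so that step gains at least $\frac12\log(1+\lambda_k/\sigma^2)$. On the other hand, no linear policy gains more than water-filling over the first $m$ channels \cite[Sec.~III]{LCS}. Since $1+ab\le(1+a)e^b$ for $a,b\ge0$, that value is at most $H_P+m/2$. Hence
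\begin{equation}\label{HP}
(\sigma_w^2/\sigma^2)H_P\le H_G\le H_P+m/2 .
\end{equation}

When $\sigma_n=0$, the same policy is greedy in the larger class (\ref{model}). By the variance bound in (\ref{conc}), no $1$-Lipschitz function gains more in one step than the best linear one, and a linear step keeps the posterior Gaussian.

\subsection{Earlier Work on Sequential Measurements}

Choosing the best linear policy is a frame completion problem, solved in \cite{FMP}. Greedy linear sensing is studied further in \cite{BPX}. For sparse signals, the limits of adaptive linear sensing are studied in \cite{ACD}, and \cite{IPW} uses bits already learned to make later measurements more informative. Wu and Verd\'u \cite{WV} allow nonlinear encoders, but these are nonadaptive and limited in output power. In that model a white Gaussian signal cannot be recovered with bounded noise sensitivity at any rate $m/N<1$.

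The closest work is that of Krieg, Novak, and Ullrich \cite{KNU}. They showed that $O(\log N)$ \emph{exact} adaptive $1$-Lipschitz measurements locate any vector to any prescribed accuracy. Their method finds a family of separated cells that contains the vector, and then measures the name of the cell. We borrow this two-step plan. Their last step needs arbitrarily fine resolution and does not survive noise. Bounded adversarial noise is treated in \cite{KNPU}; see also \cite{Smooth}. The Lipschitz scheme in \cite[Theorem~7]{KNPU} extracts one bit per measurement, and its error bound has a noise term that grows with the number of measurements. To our knowledge, not even the order of $H_*$ was known.

\section{Upper Bounds for the Optimal Policy}\label{ub}

Part (a) of the next theorem is an instance of Efroimovich's inequality \cite{Efr,ALPC}. Part (b) uses a change of measure familiar from adaptive data analysis \cite{RZ}.

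\begin{thm}\label{upper}
For every $\sigma_n\ge0$:
\begin{itemize}
\item[(a)] $H_*\le H_W$;
\item[(b)] $H_*\le H_P+\frac m2\log(3+4H_*)$;
\item[(c)] a nonadaptive policy gains at most $\min\{H_P+\frac m2\log2,\ \frac m2\log(1+\lambda_1/\sigma_w^2)\}$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
Revealing the $\bn_k$ can only increase the gain, and it leaves a randomized policy without channel noise. By concavity, the nonnegative solutions of the inequality in (b) form an interval containing $0$. So we may assume $\sigma_n=0$, and by scaling $\sigma_w=1$.

(a) Stam's inequality says that a density with finite second moments and finite Fisher information matrix $\bJ$ has entropy at least $\frac12\log\det(2\pi e\bJ^{-1})$; see \cite{DCT}. The logarithm of the posterior density is locally Lipschitz, and its gradient at $\bth$ is almost surely
\[
-\bLam^{-1}\bth+\sum_{k=1}^m w_k\nabla f_k(\bth).
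\]
These $m+1$ terms are uncorrelated, because $w_k$ is independent of $(\bth,\Ic_{k-1})$. The posterior Fisher matrix therefore has mean $\bLam^{-1}+\bQ$, where $\bQ=\sum_k\EX\nabla f_k\nabla f_k^T$ and $\tr\bQ\le m$. The inequalities of Jensen and Hadamard give
\[
I(\bth;\Ic_m)\le\frac12\log\det(\bI+\bLam^{1/2}\bQ\bLam^{1/2})\le\frac12\sum_i\log(1+\lambda_iQ_{ii})\le H_W .
\]

(b) Let $\nu=\max\{1,\lambda_m\}$. Let $\Gc$ reveal each $\theta_i$ with $\lambda_i>\nu$ in independent Gaussian noise, chosen so that its posterior variance is $\nu$. Then
\begin{equation}\label{genie}
I(\bth;\Gc)+\frac m2\log\nu=\frac12\sum_{i=1}^m\log\max\{1,\lambda_i\}\le H_P ,
\end{equation}
and
\begin{equation}\label{chain}
I(\bth;\Ic_m)\le I(\bth;\Gc)+\sum_{k=1}^mI(\bth;y_k\mid\Gc,\Ic_{k-1}).
\end{equation}
Let $\bar f_k$ be the mean of the selected function $f_k$ under the law of $\bth$ given $\Gc$ alone. By the Donsker--Varadhan inequality and (\ref{conc}),
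\[
\frac{\EX(f_k(\bth)-\bar f_k)^2}{4\nu}\le I(\bth;\Ic_{k-1}\mid\Gc)+\frac12\log2\le H_*+\frac12 .
\]
The last step uses the independence of $\Gc$ and $\Ic_{k-1}$ given $\bth$. Each summand in (\ref{chain}) is thus at most $\frac12\log(1+2\nu+4\nu H_*)\le\frac12\log\nu+\frac12\log(3+4H_*)$. Now apply (\ref{genie}).

(c) If $f_k$ is fixed in advance, the variance bound in (\ref{conc}) makes each summand in (\ref{chain}) at most $\frac12\log(1+\nu)\le\frac12\log(2\nu)$. This gives the first bound. The second follows in the same way with no $\Gc$ and with $\nu=\lambda_1$.
\end{IEEEproof}

For every $\epsilon>0$ there is a $C_\epsilon$ with $\frac12\log(3+4t)\le\epsilon t+C_\epsilon$ for all $t\ge0$. Taking $t=H_*/m$ in (b) gives
\begin{equation}\label{explicit}
(1-\epsilon)H_*\le H_P+\frac m2\log m+C_\epsilon m .
\end{equation}

\section{When Water-Filling Is Attained}\label{main}

Linear policies and nonadaptive policies both gain at most $H_P+m/2$. Our main result shows that policies which are both nonlinear and adaptive reach the upper bounds. Write
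\[
\Phi:=\min\Big\{H_W,\ H_G+\frac m2\log m\Big\}.
\]

\begin{thm}\label{sharp}
For every $\epsilon>0$ there is an $m_0$ with the following property. If $\sigma_n=0$ and $m\ge m_0$, then for all $N$, $\bH$, $\bP_0$, and $\sigma_w$,
\[
(1-\epsilon)\Phi\le H_*\le(1+\epsilon)\Phi .
\]
\end{thm}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{upper}(a), (\ref{explicit}), and (\ref{HP}). For the lower bound, see Appendix~\ref{appC}.
\end{IEEEproof}

In particular, $H_*/H_W\to1$ whenever $\lambda_1/\sigma_w^2\le\log m$, however large $N$ is. In this range compression costs nothing to first order.

Here is an outline of the policy, with $\sigma_w=1$. Cut $\bth$ into blocks of dimension $d$. For each block, scatter a random cloud of points so that the nearest one is at distance about $r$. Knowing that point is worth an uncompressed measurement of total power $E=d^2/r^2$. Its name cannot be measured directly, because the name changes when the block moves by about $E^{-1/2}$.

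The policy therefore examines several clouds, until it finds one whose nearest point wins by an unusually large gap. This search costs $(1+o(1))E$ measurements and gains almost no information. The policy then reads random hash bits of the winner. Each bit eliminates competitors and widens the gap, and a wider gap lets a Lipschitz function take more distinguishable values. Once the gap is of order $\sqrt m$, one measurement carries about $\frac12\log m$ nats. These large outputs are superposed on the small outputs of the search in later blocks.

The point clouds come from channel simulation \cite{HJMR,LE}, and the hashing from \cite{SW}. Selecting a stable cell by rejection sampling resembles the rounding scheme of \cite{KORW}.

\begin{cor}\label{ratio}
If $\sigma_n=0$, the supremum of $H_*/H_G$ over all priors is $(1+o(1))\log m/\log\log m$.
\end{cor}
\begin{IEEEproof}
Take $\sigma_w=1$. Suppose the greedy policy measures coordinate $i$ exactly $g_i$ times and ends with largest posterior variance $\nu$. Then $H_G\ge\frac m2\log(1+\nu)$. Also $\log(1+\lambda_iq_i)\le\log(1+\lambda_ig_i)+\nu q_i$, so $H_W\le H_G+m\nu/2$. Therefore
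\[
\frac{\Phi}{H_G}\le1+\frac{\min\{\nu,\log m\}}{\log(1+\nu)}\le1+\frac{\log m}{\log(1+\log m)} .
\]
For the reverse inequality, take all $\lambda_i=\log m$ and let $N\to\infty$.
\end{IEEEproof}

The construction does not depend on the signal being Gaussian. It also determines the minimax estimation error.

\begin{thm}\label{mse}
Let $\sigma_n=0$ and $\bH=\bI$. Fix $\alpha,\lambda>0$ and let $m=\lfloor\alpha N\rfloor$. Then
\[
\lim_{N\to\infty}\ \inf\ \sup_{\|\bx\|^2\le\lambda N}\ \frac1N\EX\|\hat\bx-\bx\|^2=\Big(\frac1\lambda+\frac{\alpha}{\sigma_w^2}\Big)^{-1},
\]
where the infimum is over randomized policies and estimators $\hat\bx$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{appC}.
\end{IEEEproof}

Thus an arbitrary vector in the ball can be recovered with asymptotic error below $\sigma_w^2/\alpha$ per coordinate at \emph{every} positive rate $\alpha$. Linear policies leave an asymptotic error of at least $(1-\alpha)\lambda$.

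With channel noise, each compressor sees a different copy of the signal, and these copies need not agree on the nearest point. A second construction overcomes this at the cost of a constant factor.

\begin{thm}\label{noisy}
There are universal constants $c,C>0$ such that $c\,\Phi\le H_*\le C\,\Phi$ whenever $\sigma_n\le\sigma_w$ and $m\ge2$.
\end{thm}
\begin{IEEEproof}
The upper bound follows from Theorem~\ref{upper}(a), (\ref{explicit}), and (\ref{HP}). For the lower bound, see Appendix~\ref{appD}.
\end{IEEEproof}

We do not know the sharp constant when $\sigma_n>0$.

\section{When Greedy Is Not Optimal}\label{examples}

\subsection{An Example Where Linear Compression Suffices}

Let $\sigma_n=0$, and suppose that the maximizer defining $H_W$ has at most $m$ nonzero entries. By the Schur--Horn theorem, a positive semidefinite matrix of trace $m$ and rank at most $m$ equals $\sum_{k=1}^m\ba_k\ba_k^T$ for some unit vectors $\ba_k$. So a linear policy attains $H_W$, and by Theorem~\ref{upper}(a) it is optimal among all policies.

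The scalar example of \cite{LCS}, with eigenvalues $5$ and $1$, $\sigma_w=1$, and $m=2$, is of this kind. The greedy policy gains $\frac12\log12$ and the best linear policy gains $\frac12\log12.8$. No nonlinear policy gains more.

\subsection{An Example with a White Signal}

Let $\sigma_n=0$, $\sigma_w=1$, $N=100m$, and $\lambda_i=100$ for all $i$. The greedy policy gains $\frac12\log101\approx2.3$ nats per measurement. No adaptive linear policy and no nonadaptive nonlinear policy does better. Yet Theorem~\ref{sharp} gives
\[
H_*/m\to50\log2\approx34.7 .
\]

This is a statement about fundamental limits, not a practical design. The policy uses exponentially large codebooks, and by (\ref{explicit}) the horizon must be exponential in the advantage per measurement. Moreover, (\ref{model}) limits the slope of a compressor and not its output power, just as the constraint in \cite{LCS} does. If $\EX f_k(\bz_k)^2\le P$ were also required, the gain could not exceed $\frac m2\log(1+P/\sigma_w^2)$.

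\appendices
\section{Three Tools}\label{appA}

\subsection{Reading a Label}

Let $\phi_u$ be $1$-Lipschitz functions with labels $\ell(u)\in\{0,\ldots,Q-1\}$, and let $\tau>0$. The minima below are attained in all our applications. The function
\begin{equation}\label{label}
f=\frac12\min_u\big(\phi_u+2\tau\ell(u)\big)-\frac12\min_u\phi_u
\end{equation}
is $1$-Lipschitz. The \emph{gap} at $\bz$ is the second smallest of the values $\phi_u(\bz)$ minus the smallest; it is infinite if there is only one value. If the gap is at least $2\tau(Q-1)$, then $f(\bz)=\tau\ell(u^*)$, where $u^*$ is the minimizer. When $\sigma_w\le1$, rounding the average of $n$ noisy readings of this value gives a wrong label with probability at most $e^{-n\tau^2/8}$.

\subsection{From Estimates to Information}

\begin{lem}\label{info}
Let $\bth\sim\Nc(\bzero,\diag(\lambda_1,\ldots,\lambda_d))$ with $\lambda_i\ge0$. Let $v>0$ and $\Cc=\frac12\sum_i\log(1+\lambda_i/v)$, and let $\hat\bu$ be any random vector.
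\begin{itemize}
\item[(a)] If $\Pr(\|\hat\bu-\bth\|^2\le dv)\ge\frac12$, then $I(\bth;\hat\bu)\ge\Cc/2-2d$.
\item[(b)] Let $\be$ be rotation invariant and independent of $\bth$, with $\|\be\|^2\le dv$. If $\Pr(\hat\bu\ne\bth+\be)\le\delta$, then $I(\bth;\hat\bu)\ge(1-\delta)\Cc-\sqrt\delta\,d-\log2$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Put $\beta_i=\lambda_i/(\lambda_i+v)$. The information density of the Gaussian channel with noise variance $v$ is
\begin{align*}
\imath(\bth,\bu)&=\Cc-\frac{\|\bu-\bth\|^2}{2v}+\frac12\sum_i\frac{u_i^2}{\lambda_i+v}\\
&=\Cc+\frac12\sum_{\lambda_i>0}\Big(\frac{\theta_i^2}{\lambda_i}-\frac{(\theta_i-\beta_iu_i)^2}{\beta_iv}\Big).
\end{align*}
For fixed $\bu$, the function $(1+e^{\imath})/2$ has prior mean $1$. So for every event $G$ the Donsker--Varadhan inequality gives
\[
I(\bth;\hat\bu)\ge\EX\log\frac{1+e^{\imath(\bth,\hat\bu)}}2\ge\EX[1_G\,\imath(\bth,\hat\bu)]-\log2 .
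\]
The first expression for $\imath$ gives (a). For (b), use the second with $G=\{\hat\bu=\bth+\be\}$. We have $\EX(\theta_i-\beta_i(\theta_i+e_i))^2\le\beta_iv$, and $\EX[1_G\theta_i^2/\lambda_i]\ge1-\sqrt{3\delta}$ by the Cauchy--Schwarz inequality.
\end{IEEEproof}

We apply the lemma to disjoint blocks $\bth_b$ of $\bth$. The blocks are independent, so a policy that produces estimates $\hat\bu_b$ gains at least $\sum_bI(\bth_b;\hat\bu_b)$.

\subsection{Block-Filling}

The maximizer for $W(m)$ is $q_i=(\mu-1/\lambda_i)^+$, where $\mu$ is the water level. If $q_i>0$, then $\log(\mu\lambda_i)=-\log(1-q_i/\mu)\ge q_i/\mu$. Hence
\begin{equation}\label{level}
W(m)\ge m/(2\mu).
\end{equation}
The next lemma bounds the loss from filling with blocks, as in \cite{LCS}, in place of water.

\begin{lem}\label{round}
Let $0<h\le\mu/2$. There are nonnegative multiples $q_i'$ of $h$ with $|q_i'-q_i|<h$, $|\sum_iq_i'-m|<h$, and
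\[
\frac12\sum_i\log(1+\lambda_iq_i')\ge(1-h/\mu)W(m).
\]
\end{lem}
\begin{IEEEproof}
Let $S_i=(q_1+\cdots+q_i)/h$, let $U$ be uniform on $[0,1)$, and set $q_i'=h(\lfloor S_i+U\rfloor-\lfloor S_{i-1}+U\rfloor)$. The two rounding bounds always hold. Also $\EX q_i'=q_i$ and $\Var q_i'\le hq_i$. If $q_i>0$, then
\[
\log(1+\lambda_iq_i')=\log(\mu\lambda_i)+\log\big(1+(q_i'-q_i)/\mu\big).
\]
Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, the mean is at least $\log(\mu\lambda_i)-hq_i/\mu^2\ge(1-h/\mu)\log(\mu\lambda_i)$. Some value of $U$ does at least as well as the average.
\end{IEEEproof}

With $h=1$ and $\sigma=1$, the lemma describes a linear policy with $m$ measurements.

\section{Isolating a Nearby Point}\label{appB}

In this appendix and the next, $\sigma_n=0$ and $\sigma_w=1$. Let $\psi(a)=1/(1+e^{-a})$. We begin with a test that accepts with probability about $\psi(a)$, and whose total squared slope in $a$ is no larger than about $\psi(a)$.

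\begin{lem}\label{test}
For every $\delta>0$ there are $h\in(0,1]$ and an integer $J$ with the following property. For $a\in\real$, put $X_0=0$ and
\[
Y_j=\sqrt h\,\big(\psi(a+X_j)-\tfrac12\big)+w_j,\qquad X_{j+1}=X_j+\sqrt h\,Y_j,
\]
where the $w_j$ are independent standard normal variables. Then, for all $a$,
\[
|\Pr(X_J>0)-\psi(a)|\le\delta,\qquad \EX\sum_{j<J}h\,\psi'(a+X_j)^2\le\psi(a)+\delta .
\]
\end{lem}
\begin{IEEEproof}
Let $Z$ be Bernoulli with mean $\psi(a)$, and let $X(t)$ be Brownian motion with drift $Z-\frac12$. This is the classical sequential testing model \cite[Sec.~21]{PS}. The posterior mean of $Z$ is $\pi_t=\psi(a+X(t))$, and
\[
dX=\big(\psi(a+X)-\tfrac12\big)dt+d\mathsf B,\qquad d\pi=\psi'(a+X)\,d\mathsf B,
\]
where $\mathsf B$ is the innovation Brownian motion. Hence, for every $t_0$,
\[
\EX\int_0^{t_0}\psi'(a+X(t))^2dt=\Var\pi_{t_0}\le\psi(a).
\]
The sign of $X(t_0)$ identifies $Z$ except with probability $e^{-t_0/8}$. Fix $t_0$ so that this is at most $\delta/2$.

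The recursion in the lemma is the Euler scheme for $X$ with step $h=t_0/J$. The drift is bounded and Lipschitz, uniformly in $a$. So Gronwall's inequality gives $\sup_{t\le t_0}\EX|X_{\lfloor t/h\rfloor}-X(t)|\to0$ as $J\to\infty$, uniformly in $a$. Both claims follow, because $(\psi')^2$ is Lipschitz and the density of $X(t_0)$ is at most $(2\pi t_0)^{-1/2}$.
\end{IEEEproof}

\begin{lem}\label{acq}
For every $\eta\in(0,1)$ there is a $B_*$ with the following property. Let $E\ge B\ge B_*$, let $\bth$ consist of $B$ blocks of dimensions $d_b\ge B_*$, and put $r_b=d_b/\sqrt E$. There is a randomized policy that makes at most $(1+\eta)BE$ measurements with $|f_k|\le1$, then at most $\eta BE$ other measurements, and returns locally finite sets $\hat\Vc_b\subset\real^{d_b}$. For each fixed $\bth$ there are random vectors $\be_b$ and random sets $\Vc_b$ such that, for each $b$:
\begin{enumerate}
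\item $\|\be_b\|\le r_b$, and the law of $\be_b$ is rotation invariant and does not depend on $\bth$;
\item the mean number of points of $\Vc_b$ in any Borel set is at most its volume divided by the volume of a ball of radius $r_b$;
\item with probability at least $1-\eta$,
\[
\hat\Vc_b=\Vc_b\cup\{\bth_b+\be_b\}\quad\text{and}\quad\dist(\bth_b,\Vc_b)\ge r_b+\eta\sqrt E/5 .
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Put $\zeta=\eta/10$. Choose an integer $\kappa_0$ with
\begin{equation}\label{k0}
6e^{-\kappa_0/2}\le\zeta,\qquad\sum_{i\ge\kappa_0}e^{-\sqrt i}\le\zeta,\qquad128\sum_{i\ge\kappa_0}i^{-3/2}\le\eta/2 .
\end{equation}
Then choose $\kappa>3$ with $3(e^{\kappa_0}+1)/(\kappa-3)\le\zeta$. Take $h$ and $J$ from Lemma~\ref{test} with $\delta=e^{-\kappa}$.

\emph{Step 1: an ideal search.} In this step we ignore the Lipschitz constraint, treat the blocks independently, and drop the index $b$. The seed supplies independent Poisson clouds in $\real^d$, each with mean one point per ball of radius $r$. For a cloud $\Uc$ let
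\[
\xi(\bz)=\sqrt E\,\big(\dist(\bz,\Uc)-r\big).
\]
The variable $\mathsf X=(\dist(\bth,\Uc)/r)^d$ is standard exponential, and $\xi(\bth)=d(\mathsf X^{1/d}-1)$. This law does not depend on $\bth$, and it tends to the law of $\log\mathsf X$ as $d\to\infty$.

To examine a cloud, run the test of Lemma~\ref{test} with $a=-\kappa-\xi(\bth)$. That is, in round $j$ measure
\begin{equation}\label{g}
g(\bz)=\sqrt h\,\big(\psi(-\kappa-\xi(\bz)+X_j)-\tfrac12\big),
\end{equation}
and accept the cloud if $X_J>0$. Call $\beta=\sqrt h\,\psi'(a+X_j)$ the \emph{slope} of that round. Examine clouds in turn until one is accepted or $R$ have been tried. Afterwards put $g=0$ and $\beta=0$.

As $d\to\infty$,
\[
\EX\psi(a)\to\EX\frac1{1+e^\kappa\mathsf X}\ge\frac1e\int_0^1\frac{dt}{1+e^\kappa t}\ge\frac{\kappa\delta}{e}.
\]
So for large $d$ each trial accepts with probability $p\ge(\kappa/3-1)\delta$, and the mean number of trials is at most $1/p$. In one trial, the mean of $\sum\beta^2$ is at most $p+2\delta$. The probability that a given trial accepts with $\xi(\bth)>-\kappa_0$ is at most $(e^{\kappa_0}+1)\delta$. Choose $R$, depending only on $\eta$, so that $(1-p)^R\le\zeta$. Over the whole search we obtain
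\begin{equation}\label{search}
\EX\sum\beta^2\le1+\zeta,\qquad\Pr\big(\text{a cloud with }\xi(\bth)\le-\kappa_0\text{ is accepted}\big)\ge1-2\zeta .
\end{equation}

\emph{Step 2: making the search $1$-Lipschitz.} Consider one of the $RJ$ rounds. Block $b$ needs a reading of $g_b(\bth_b)$ in unit noise. Since $\xi$ is $\sqrt E$-Lipschitz and $|\psi''|\le1$,
\begin{equation}\label{slope}
|g_b(\bth_b+\bDel_b)-g_b(\bth_b)|\le\sqrt E\,\beta_b\|\bDel_b\|+E\|\bDel_b\|^2 .
\end{equation}
Let $\mathcal E$ be the mean of $\sum_b\beta_b^2$ in this round of the ideal search. It does not depend on $\bth$. Let $B'\in[B,2B)$ be a power of two, put $\zeta'=\zeta/(RJ)$, and let $n$ be the least multiple of $B'$ with
\[
n\ge(1+\zeta)^2E\,(\mathcal E+\zeta'B).
\]
Take $B$ columns of a Hadamard matrix of order $B'$ and give them fresh random signs. Stack $n/B'$ copies and divide by $\sqrt n$. The resulting $n\times B$ matrix $\bM$ has orthonormal columns.

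Let $F_i(\bz)=\sum_bM_{ib}\,g_b(\bz_b)$, and let $\bar F_i$ be $F_i$ clipped to $[-A,A]$, where $A=B^{3/4}/\sqrt n$. For $i=1,\ldots,n$ the policy measures
\[
f_i(\bz)=\inf_{\bz'}\big\{\bar F_i(\bz')+\|\bz-\bz'\|\big\}.
\]
This function is always $1$-Lipschitz. It is bounded by $A$, and $A\le1$ for large $B$ because $n\ge\zeta'B^2$.

Suppose that
\begin{equation}\label{typical}
\sum_b\beta_b^2\le\mathcal E+\zeta'B\quad\text{and}\quad\max_i|F_i(\bth)|\le A .
\end{equation}
If $\|\bDel\|\le2A$ and $B$ is large, then (\ref{slope}) and the Cauchy--Schwarz inequality give
\[
|F_i(\bth+\bDel)-F_i(\bth)|\le\frac{\|\bDel\|}{1+\zeta}+\frac{E\|\bDel\|^2}{\sqrt n}\le\Big(\frac1{1+\zeta}+\frac{2}{\zeta'B^{1/4}}\Big)\|\bDel\|\le\|\bDel\| .
\]
Thus $\bar F_i(\bth+\bDel)\ge F_i(\bth)-\|\bDel\|$. For $\|\bDel\|>2A$ this inequality holds because of the clipping. Hence $f_i(\bth)=F_i(\bth)$ for all $i$. Multiplying the $n$ outcomes by $\bM^T$ then gives the values $g_b(\bth_b)$ in independent unit noises, as required.

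Drive the ideal search with these same noises. The actual search agrees with it unless (\ref{typical}) fails in some round of the ideal search. The $\beta_b^2\in[0,1]$ are independent there, $|g_b|\le1$, and $\bM$ has at most $B'$ distinct rows. By the inequalities of Chebyshev and Hoeffding, the failure probability is at most
\[
RJ\Big(\frac1{\zeta'^2B}+4Be^{-\sqrt B/2}\Big)\le\zeta
\]
for large $B$. By (\ref{search}), the number of measurements is at most $(1+\zeta)^2(1+2\zeta)BE+2BRJ$. This is at most $(1+\eta)BE$ for large $E$.

\emph{Step 3: widening the gap.} Return to one block. The seed attaches an infinite string of fair bits to each point. Suppose the ideal search accepts a cloud with $\xi(\bth)\le-\kappa_0$. Let $\bu^*$ be its nearest point to $\bth$, and let $\Uc_j$ consist of its points whose first $j$ bits agree with those of $\bu^*$. With $j_1=\lfloor\eta E/2\rfloor$, put
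\[
\be=\bu^*-\bth,\qquad\Vc=\Uc_{j_1}\setminus\{\bu^*\}.
\]
If no such cloud is accepted, put $\be=\bzero$ and $\Vc=\emptyset$.

The ideal search sees the clouds only through their distances from $\bth$. Given those distances and the search, $\be$ has a uniform direction, and the other points form a Poisson process outside the ball of radius $\|\be\|$ about $\bth$. This proves 1) and 2).

The mean number of points of $\Uc_j\setminus\{\bu^*\}$ within distance $r+t/\sqrt E=r(1+t/d)$ of $\bth$ is at most $2^{-j}e^t$. Take $t=(j-\kappa_0)/2$ and sum over $j\ge0$. Except with probability $6e^{-\kappa_0/2}\le\zeta$,
\begin{equation}\label{far}
\dist(\bth,\Uc_j\setminus\{\bu^*\})\ge r+\frac{j-\kappa_0}{2\sqrt E}\quad\text{for all }j\ge0 .
\end{equation}
Since $\|\be\|\le r-\kappa_0/\sqrt E$, the distance functions to the points of $\Uc_j$ then have gap at least $(j+\kappa_0)/(2\sqrt E)$ at $\bth$.

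For $j=0,\ldots,j_1-1$, the policy reads bit $j+1$ by applying (\ref{label}) to the points that match the bits read so far. It uses $Q=2$, $\tau=(j+\kappa_0)/(4\sqrt E)$, and $\lceil128E(j+\kappa_0)^{-3/2}\rceil$ repetitions. If the earlier bits are right, this bit is wrong with probability at most $e^{-\sqrt{j+\kappa_0}}$. By (\ref{k0}), the total error probability is at most $\zeta$, and the total cost is at most $\eta E$.

Let $\hat\Vc$ be the set of points that match all bits read. The exceptional events have total probability at most $5\zeta$. So 3) follows from (\ref{far}) with $j=j_1$ when $E$ is large.
\end{IEEEproof}

\section{Proofs of Theorems \ref{sharp} and \ref{mse}}\label{appC}

Fix $s\in(0,1/16]$, and put $\eta=s^4$ and $T=\frac12\log m$. Throughout, $m$ is large in terms of $s$. Implied constants depend only on $s$ unless stated otherwise.

\begin{lem}\label{send}
Suppose that $\lambda_i\ge0$, $q_i>0$, and $c_i=\frac12\log(1+\lambda_iq_i)$ satisfy the following conditions.
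\begin{itemize}
\item[(i)] $|\sum_iq_i-m|\le1$, and the $q_i$ take at most $2/s$ values, all in $[s^2/(4T),\,2/s]$.
\item[(ii)] $c_i\le T/s^2$ for all $i$, and $\sum_i\min\{t,c_i\}\le m(t+T+sT)$ for all $t\ge0$.
\end{itemize}
After adding dummy coordinates with $\theta_i=\lambda_i=0$, one can partition the coordinates into blocks of dimensions $d_b\ge\sqrt m$, with a common value $q_b$ in each block and $\sum_bd_bq_b\le2m$, so that the following holds. Let
\[
\Omega_b=\Big\{\bu:\ \sum_{i\in b}\frac{u_i^2}{\lambda_i+1/q_b}\le(1+\eta)d_b\Big\}.
\]
A randomized policy with at most $(1+6s)m$ measurements, each $(1+s)$-Lipschitz, returns points $\hat\bu_b\in\Omega_b$ such that, for every fixed $\bth$ and every $b$,
\[
\Pr\big(\bth_b+\be_b\in\Omega_b,\ \hat\bu_b\ne\bth_b+\be_b\big)\le2\eta .
\]
Here $\|\be_b\|^2\le d_b/q_b$, and the law of $\be_b$ is rotation invariant and does not depend on $\bth$.
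\end{lem}
\begin{IEEEproof}
\emph{Step 1: batches and blocks.} Let $L=\lceil s^{-3}\rceil$, $P=\lceil L/s\rceil$, and $t_l=lsT$. Then $c_i\le t_L$ for all $i$. For each value of $q$, sort its coordinates by $c_i$ and deal them cyclically into $P$ \emph{batches}. Each batch has $\sum q_i=m/P+O(1)$. The function $\min\{t_l,c_i\}-\min\{t_{l-1},c_i\}$ is nondecreasing in $c_i$, so its sum over a batch is within $O(T)$ of $1/P$ times its total.

Let $B_0=\max\{B_*+1,s^{-3}\}$ and $E=m/(PB_0)$. Within each batch, cut the coordinates with value $q$ into blocks of dimension $\lfloor E/q\rfloor$, completing the last block with dummies. A batch has between $B_0-1$ and $(1+s)B_0$ blocks, so Lemma~\ref{acq} applies to it. Moreover,
\begin{equation}\label{batch}
\sum_{b\in\text{batch}}d_bq_b\le(1+s)\frac mP,\qquad2\eta\sum_{b\in\text{batch}}d_b\le sT\frac mP .
\end{equation}
We have $r_b^2\le d_b/q_b$. A ball of radius $\sqrt{d_b/q_b}$ has at most $(1+1/d_b)^{d_b/2}\le2$ times the volume of a ball of radius $r_b$.

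\emph{Step 2: stages.} After Lemma~\ref{acq} has been applied, the \emph{candidates} of block $b$ are the points of $\hat\Vc_b\cap\Omega_b$. They are thinned in $L$ stages. Put $n=\lceil(1+4s)m/P\rceil$ and
\[
D_{b,l}=\sum_{i\in b}\big(\min\{t_l,c_i\}-\min\{t_{l-1},c_i\}\big)+2\eta d_b1_{\{l=1\}},\qquad Q_{b,l}=\lceil e^{D_{b,l}/n}\rceil .
\]
In stage $l$, each candidate receives a fresh uniform word of $n$ digits in base $Q_{b,l}$. The policy reads the word of the candidate nearest to $\bth_b$, as described in Step~3, and discards all candidates with other words. If one candidate remains after stage $L$, it is $\hat\bu_b$. Otherwise $\hat\bu_b=\bzero$.

Let $\rho_l=\sqrt{\eta d_b/q_b}\,e^{t_l}$. Since $\lambda_i+1/q_b=e^{2c_i}/q_b$, every $\bu\in\Omega_b$ with $\|\bu-\bth_b\|\le\rho_l$ lies in the ellipsoid
\[
\sum_{i\in b:\,c_i\le t_l}u_i^2e^{-2c_i}+\sum_{i\in b:\,c_i>t_l}(u_i-\theta_i)^2e^{-2t_l}\le(1+2\eta)\frac{d_b}{q_b}.
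\]
For $l=L$ this ellipsoid contains all of $\Omega_b$. By Lemma~\ref{acq}, its mean number of points of $\Vc_b$ is at most $2\exp(\eta d_b+\sum_{i\in b}\min\{t_l,c_i\})$. Each of them shares its first $l$ words with $\bth_b+\be_b$ with probability at most $\exp(-\sum_{l'\le l}D_{b,l'})$. For $l\ge1$, the mean number that do so is therefore at most $2e^{-\eta d_b}$.

Suppose that the words are read correctly. Outside an event of probability $\eta+o(1)$, the condition $\bth_b+\be_b\in\Omega_b$ then has two consequences. First, $\bth_b+\be_b$ is the nearest candidate at the start of each stage $l$, with gap at least
\[
G_l:=\eta'e^{T+t_{l-1}},
\]
where $\eta'>0$ depends only on $s$. For $l=1$ this is property 3) of Lemma~\ref{acq}. For $l>1$ the gap is at least $\rho_{l-1}-r_b$, and $\sqrt{d_b/q_b}$ is at least a constant times $\sqrt m=e^T$. Second, $\bth_b+\be_b$ is the only candidate after stage $L$.

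\emph{Step 3: the schedule.} There are $P+L$ periods. In period $j$, batch $j$ runs the policy of Lemma~\ref{acq} and batch $j-l$ runs stage $l$, for $l=1,\ldots,L$, whenever these batches exist. All measurements occupy predetermined time slots. We work on the event that every noise satisfies $|w_k|<\frac14\log m$, which has probability $1-o(1)$.

A block that has failed must not disturb the others. Before its stage $l$, we therefore measure the $1$-Lipschitz function $\frac12\min\{\text{gap},G_l\}$ once. The block is dropped, with $\hat\bu_b=\bzero$, if it has no candidates or if the outcome is below $3G_l/8$. A block with gap at least $G_l$ is kept, and every block that is kept has gap at least $G_l/2$.

List the $M=O(1)$ blocks that run a stage in this period, in increasing order of stage. Let $Q_1,\ldots,Q_M$ be their bases, and define the place values $\tau_j=(\log m)\prod_{j'<j}Q_{j'}$. By (ii), (\ref{batch}), and the balance of the batches, the numbers $D_{b,l'}$ of the listed blocks in stages $l'\le l$ add up to at most
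\[
\frac mP(t_l+T+2sT)+O(T)\le(1+3s)\frac mP(T+t_{l-1})+O(T).
\]
If the $j$th listed block is in stage $l$, it follows that
\[
\log(\tau_jQ_j)\le\frac{1+3s}{1+4s}(T+t_{l-1})+O(\log T).
\]
Hence $2M\tau_jQ_j/s\le G_l/2$ for large $m$.

For $k=1,\ldots,n$, let $f_{j,k}$ be the function (\ref{label}) built from the distances to the candidates of the $j$th listed block. Its labels are their $k$th digits, and $\tau=M\tau_j/s$. Let $f_{0,k}$ be the $k$th bounded function requested by Lemma~\ref{acq} in this period, or $0$ if there is none. There are at most $(1+\eta)(1+s)m/P\le n$ such requests. The policy measures
\[
f_{0,k}+\frac sM\sum_{j=1}^Mf_{j,k},
\]
which is $(1+s)$-Lipschitz. At $\bth$ the second term equals $\sum_j\tau_j\ell_{j,k}$, where $\ell_{j,k}$ is the desired digit. This is a multiple of $\log m$, while $f_{0,k}$ and the noise together are smaller than $\frac12\log m$ in absolute value. Rounding therefore recovers all the digits. Subtracting them leaves exactly the reading that Lemma~\ref{acq} requested.

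The remaining measurements of Lemma~\ref{acq} are made separately at the end of the period. The total number of measurements is at most $(P+L)n+2\eta m+O(1)\le(1+6s)m$.
\end{IEEEproof}

We use the lemma with $\bth$ Gaussian with variances $\lambda_i$. We also use it with all $\lambda_i=\lambda$ and $\bth$ uniform on a sphere of radius at most $\sqrt{\lambda N}$. In both cases, evaluate the quadratic form defining $\Omega_b$ at $\bth_b+\be_b$. Given $\|\be_b\|$, it has mean at most $d_b$ and variance $O(d_b)$. To see the variance bound, expand the square and recall that squared coordinates on a sphere are negatively correlated. Chebyshev's inequality then gives
\begin{equation}\label{fail}
\Pr(\hat\bu_b\ne\bth_b+\be_b)\le3\eta .
\end{equation}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{sharp}]
Write $W=W(m)$. We show that $(1+9s)m$ measurements, each $(1+s)$-Lipschitz, can gain
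\begin{equation}\label{goal}
(1-10s)\min\{W,\ H_P+mT\}.
\end{equation}
This suffices. Apply it to $\bth/(1+s)$ with horizon $\lfloor m/(1+9s)\rfloor$ to obtain an admissible policy. By concavity, these two changes reduce the minimum in (\ref{goal}) by at most a factor $(1+s)^2(1+9s)+o(1)$. Then use (\ref{HP}) and let $s\to0$.

We make three reductions.
\begin{itemize}
\item If $H_P\ge mT/s$, the greedy policy achieves (\ref{goal}). So assume $H_P<mT/s$.
\item If $W>H_P+mT$, shrink the eigenvalues with $i>m$ by a common factor until equality holds. This is possible because $W\le H_P+m/2$ when they vanish. So assume $W\le H_P+mT\le2mT/s$.
\item If $\mu\ge1/s$, Lemma~\ref{round} with $h=1$ achieves (\ref{goal}). So, by (\ref{level}), assume $s/(4T)\le\mu<1/s$.
\end{itemize}

Apply Lemma~\ref{round} with $h=s\mu$, and put $c_i=\frac12\log(1+\lambda_iq_i')$. The nonzero $q_i'$ satisfy (i), and
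\[
(1-s)W\le\sum_ic_i\le(1+1/m)W .
\]
For every $i$,
\[
1+\lambda_iq_i'\ge\max\{1,\mu\lambda_i/2\}\ge\frac{1+\lambda_i}{1+2/\mu}.
\]
Thus $\sum_{i\le m}c_i\ge H_P-O(m\log T)$, and so $\sum_{i>m}c_i\le(1+s)mT$. Since $\sum_i\min\{t,c_i\}\le mt+\sum_{i>m}c_i$, the second part of (ii) holds.

At most $3sm$ coordinates have $c_i>T/s^2$. Measure each of them once, linearly. This gains at least $c_i-\frac12\log(2/s)\ge(1-s)c_i$ from each. Replace these coordinates by dummies with the same $q_i'$, and apply Lemma~\ref{send} to the coordinates with $q_i'>0$.

By (\ref{fail}) and Lemma~\ref{info}(b), block $b$ contributes at least $(1-s)\sum_{i\in b}c_i-2s^2d_b$. Finally, $\sum_bd_b\le2m/(s\mu)\le4W/s$ by (\ref{level}). The total gain is at least $(1-s)^2W-8sW$, which proves (\ref{goal}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{mse}]
For the lower bound, we may assume that $\hat\bx$ lies in the ball. Take the prior $\Nc(\bzero,\lambda'\bI)$ with $\lambda'<\lambda$. By Theorem~\ref{upper}(a) and the Gaussian rate-distortion function, the mean squared error is at least $N\lambda'/(1+\alpha\lambda')$. Signals outside the ball contribute $o(N)$. Now let $\lambda'\uparrow\lambda$.

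For the upper bound, let $\bth$ be a uniformly random rotation of $\bx/(1+s)$, chosen by the seed. For small $s$ and large $N$, Lemma~\ref{send} applies with $\lambda_i=\lambda$ and $q_i=q=m/N$. Estimate $\theta_i$ by $\beta\hat u_i$, where $\beta=\lambda q/(1+\lambda q)$. We have
\[
\EX\big(\beta(\theta_i+e_i)-\theta_i\big)^2\le(1-\beta)^2\lambda+\beta^2/q=\frac\lambda{1+\lambda q}.
\]
In the rest of this proof, constants depend only on $\alpha$ and $\lambda$. We have $\|\hat\bu_b\|^2=O(d_b)$ and $\EX\|\bth_b\|^4=O(d_b^2)$. By (\ref{fail}) and the Cauchy--Schwarz inequality, failures add $O(\sqrt\eta\sum_bd_b)=O(s^2N)$ to the error. Undo the rotation and the scaling, and let $s\to0$.
\end{IEEEproof}

\section{Proof of Theorem \ref{noisy}}\label{appD}

In this appendix we scale so that $\sigma=1$. All constants are universal.

\begin{lem}\label{tree}
There is a constant $A\ge1$ with the following property. Suppose that $B\ge A$, $Bd\le N$, $v\ge Ad$, and that $\Cc=\frac12\sum_{i\le Bd}\log(1+\lambda_i/v)$ satisfies $10Bd\le\Cc\le B^2$. Then $A(B+\Cc/\log B)$ measurements can gain $\Cc/4$.
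\end{lem}
\begin{IEEEproof}
Cut the first $Bd$ coordinates into $B$ blocks of dimension $d$, and put $r=\frac12\sqrt{dv}$. By Lemma~\ref{info}(a), it suffices to estimate each block within distance $2r$ with probability at least $\frac12$.

Place the blocks at the leaves of a complete binary tree with fewer than $2B$ leaves. The leaves have level $0$. Fix $\bth$, and let $\bz$ denote a fresh noisy copy of it. Medians refer to $\bz$.

\emph{Codes and margins.} Each node will hold a finite nonempty \emph{code} $\Sc$. Its words $\bu$ specify a point $\bu_b$ for each block in some set of blocks below that node. The \emph{trivial} code has one word and covers no blocks. It is used at unoccupied leaves and whenever a code would be empty. At level $i$ define
\[
\phi_\bu(\bz)=2^{-i/2}\sum_b\|\bz_b-\bu_b\|,\qquad Z_\bu=\sum_{\bu'\in\Sc\setminus\{\bu\}}e^{2^{i/2}(\phi_\bu-\phi_{\bu'})},\qquad M_\bu=-\frac{\log Z_\bu}{2\cdot2^{i/2}} .
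\]
The functions $\phi_\bu$ and $M_\bu$ are $1$-Lipschitz, except that $M_\bu=+\infty$ for a one-word code. If $M_\bu\ge t>0$, then $\bu$ minimizes $\phi$ with gap at least $2t$. For distinct words, $M_\bu+M_{\bu'}\le0$.

We claim that for $\Sc_0\subseteq\Sc$ and $t\ge3$,
\begin{equation}\label{split}
\Pr\Big(\max_{\bu\in\Sc_0}M_\bu(\bz)\ge t\Big)\ge\frac12\quad\Longrightarrow\quad\med M_\bu\ge t-3\ \text{ for some }\bu\in\Sc_0 .
\end{equation}
The sets $\{M_\bu\ge t\}$ are at mutual distance at least $2t\ge6$. If each had probability below $\frac18$, we could group them into two sets of probability at least $\frac18$ each. The distance to one of those sets would violate (\ref{conc}). So some $\{M_\bu\ge t\}$ has probability at least $\frac18$, and (\ref{conc}) gives the claim.

Let $\gamma_i=\Gamma2^{i/4}$, where $\Gamma\ge3$ is a large constant. A code at level $i$ is \emph{sound} if some word has $\med M_\bu\ge2\gamma_i$. That word is unique, and we call it the \emph{anchor}. The code is \emph{strong} if its anchor has $\med M_\bu\ge7\gamma_i$.

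\emph{Testing.} Once a code has been formed, measure $\min\{\max_\bu M_\bu,6\gamma_i\}$. If the outcome is below $5\gamma_i$, replace the code by the trivial one, which is sound. By (\ref{conc}), a strong code fails this test with probability at most $2e^{-\gamma_i^2/2}$. By (\ref{split}), a code that is not sound has $\med\max_\bu M_\bu\le3\gamma_i$, so it passes with probability at most $2e^{-\gamma_i^2/2}$. Thus, whatever happened below a node, its tested code is sound except with that probability.

\emph{Leaves.} Let $\Omega_b=\{\bu:\sum_{i\in b}u_i^2/(\lambda_i+v)\le11d\}$. With prior probability at least $0.9$ we have $\sum_{i\in b}\theta_i^2/\lambda_i\le10d$. In that case $\Omega_b$ contains the ball of radius $2r$ about $\bth_b$, because
\[
\frac{(\theta_i+e_i)^2}{\lambda_i+v}\le\frac{\theta_i^2}{\lambda_i}+\frac{e_i^2}v .
\]
Assume this for the block under consideration. Its code consists of the points in $\Omega_b$ of a Poisson cloud with mean four points per ball of radius $r$.

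The probability that $\|\bz_b-\bth_b\|>r$ is at most $d/r^2$. The probability that no point of the cloud is within $r$ of $\bz_b$ is $e^{-4}$. Outside these events, the nearest point $\bu$ is within $2r$ of $\bth_b$. Given $\bz_b$ and $\bu$, the mean of $Z_\bu$ is then at most
\[
\int_0^\infty e^{-t}\,\frac{4d}r\Big(1+\frac tr\Big)^{d-1}dt\le\frac{8d}r ,
\]
since $d/r\le2/\sqrt A\le\frac12$. Take $A$ large in terms of $\Gamma$. With probability at least $0.95$ over the cloud and $\bz$, some word within $2r$ of $\bth_b$ then has $M_\bu\ge8\Gamma$. By Markov's inequality and (\ref{split}), with probability at least $0.9$ over the cloud the leaf code is strong and its anchor is within $2r$ of $\bth_b$.

\emph{Merging.} At a node of level $i\ge1$, form the product of the two tested codes below it. Give each word $J_i=\lceil41\cdot2^{i/2}\gamma_i\rceil$ fresh random bits. Read each bit with one measurement of the form (\ref{label}), using $\tau=\gamma_{i-1}/2$. The new code consists of the words that match all bits read.

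Suppose both children are sound, and let $\bu$ be the pair of their anchors. Except with probability $2e^{-\gamma_{i-1}^2/2}$ over $\bz$, both anchors have margin at least $\gamma_{i-1}$. In that case $\bu$ has gap at least $\gamma_{i-1}$ in the product, and $Z_\bu\le3e^{-2\gamma_{i-1}}\le1$. So each bit of $\bu$ is misread with probability at most $3e^{-\gamma_{i-1}^2/32}$.

Let $Z^\circ_\bu$ be the part of $Z_\bu$ that comes from words with the same bits as $\bu$. Its mean over the bits is $2^{-J_i}Z_\bu$. Apply Markov's inequality twice. Except with probability $4\cdot2^{-J_i/2}$ over the bits,
\[
\Pr\big(Z_\bu(\bz)\le1,\ Z^\circ_\bu(\bz)>2^{-J_i/2}\big)\le\tfrac14 .
\]
If this holds and the bits are read correctly, the new code has
\[
\med M_\bu\ge\frac{J_i\log2}{4\cdot2^{i/2}}\ge7\gamma_i .
\]
It is then strong, with anchor $\bu$.

Now follow the path from leaf $b$ to the root. The probability that a child of a node on this path is unsound after its test, or that a merge of sound children fails, or that a strong code is rejected, is at most
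\[
2e^{-\gamma_0^2/2}+\sum_{i\ge1}\Big(4e^{-\gamma_{i-1}^2/2}+3J_ie^{-\gamma_{i-1}^2/32}+4\cdot2^{-J_i/2}+2e^{-\gamma_i^2/2}\Big).
\]
Fix $\Gamma$ so that this is at most $0.1$. Outside these events and the two at the leaf, the root is sound and its anchor contains the anchor of leaf $b$. The whole tree uses at most $2B+2B\sum_{i\ge1}2^{-i}(J_i+1)=O(B)$ measurements.

\emph{The root.} Let $\Cc_b$ be the part of $\Cc$ from block $b$. The mean size of its leaf code is at most $1+4\cdot44^{d/2}e^{\Cc_b}\le e^{\Cc_b+4d}$. The clouds are independent, so the root code has at most $e^{2\Cc}$ words with probability at least $0.9$.

Number these words, and read the number of the anchor by (\ref{label}) with $\tau=B^{1/8}$ and $Q=\lfloor B^{1/8}\rfloor$. This takes $O(\Cc/\log B)$ measurements. At the root $\gamma_i\ge B^{1/4}$, so each digit is wrong with probability at most $2e^{-B^{1/4}/8}$. Since $\Cc\le B^2$, all digits are right with probability at least $0.9$ when $A$ is large.

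We have excluded five events, each of probability at most $0.1$. Outside them, block $b$ is estimated within distance $2r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{noisy}]
Write $W=W(m)$. Since $\sigma_w^2\ge\frac12$, we have $W\ge H_W/2$. Also $H_*\ge H_G$. It therefore suffices to prove $H_*\ge c\min\{W,c_0m\log m\}$ for some constants $c,c_0>0$. By shrinking all eigenvalues, we may assume $W\le c_0m\log m$.

If $m$ is bounded, then so is $\lambda_1$, because $\frac12\log(1+\lambda_1)\le W$. In that case one linear measurement gains a constant fraction of $m\lambda_1/2\ge W$. If $\mu\ge2$, Lemma~\ref{round} with $h=1$ gains $W/2$. So assume that $m$ is large and $\mu<2$.

Let $n=\lceil m/\mu\rceil$ and $a_i=\log(e\mu\lambda_i)$. The numbers $q_i/\mu=(1-1/(\mu\lambda_i))^+$ are less than $1$ and add up to $m/\mu$. Hence $\mu\lambda_i>1$ for all $i\le n$, and at most $2n$ indices have $\mu\lambda_i\ge2$. Those indices contribute at most $\sum_{i\le n}\log(\mu\lambda_i)$ to $W$. Every other index contributes at most $q_i/\mu$. Thus $W\le\sum_{i\le n}a_i$, and by monotonicity
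\begin{equation}\label{top}
\sum_{i\le n'}a_i\ge\frac{n'}nW\qquad\text{for all }n'\le n .
\end{equation}

Put $\mu_0=e^{-20}/A$. If $\mu>\mu_0$, measure each of the first $n'=\min\{m,n\}$ coordinates once. Each gains $\frac12\log(1+\lambda_i)\ge a_i/8$, and $n'/n\ge\mu_0/2$. So (\ref{top}) gives the result.

If $\mu\le\mu_0$, take
\[
v=e^{-20}/\mu,\qquad d=\lfloor v/A\rfloor,\qquad B=\lfloor m/(2A)\rfloor .
\]
Then $Bd\le n\le N$, and $Bd/n$ is bounded below by a positive constant. The quantity $\Cc$ of Lemma~\ref{tree} satisfies $\Cc\ge\frac12\sum_{i\le Bd}(a_i+19)$. It is therefore at least $10Bd$ and, by (\ref{top}), at least a constant times $W$. Since $Bd/v\le m$, we also have $\Cc\le W\le c_0m\log m\le B^2$. For small $c_0$, Lemma~\ref{tree} uses at most $m$ measurements, and it gains $\Cc/4$.
\end{IEEEproof}

\end{document}
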